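# Distributionally robust chance-constrained Markov decision processes with nonnegative rewards: $\Sigma_2^p$-completeness and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov decision process with random rewards, a cautious controller maximizes the discounted reward that can be guaranteed with a given confidence. We study this problem when the rewards are nonnegative and only their mean vector and covariance matrix are known. Without the sign restriction it is a second-order cone program. With the restriction, we prove that it is complete for the second level of the polynomial hierarchy. It remains $\Sigma_2^p$-hard to approximate even when there is one state and the moments are strictly feasible. Hence it has no well-posed copositive or mixed-integer conic reformulation computable in polynomial time, unless the hierarchy collapses.

We also locate the point at which this difficulty appears. Let $n$ be the number of state-action pairs, and let $r$ be the smallest ratio of a mean reward to its standard deviation. If $r^2\ge 1+2\ln(2n)$, the problem equals an explicit second-order cone program, whatever the correlations. The hardness holds for $r^2\ge(2-\eta)\ln n$ with any fixed $\eta>0$, and under randomized reductions for $r^2\ge 2\ln n-20\ln\ln n$. We apply the exact reformulation to a machine replacement problem.

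***Keywords -*** Markov decision processes, Distributionally robust chance constraints, Copositive optimization, Second-order cone programming, Polynomial hierarchy

## 1 Introduction

A finite Markov decision process (MDP) has a state space $S$, action sets $A(s)$, transition probabilities $p(s,a,s')$, an initial distribution $\gamma$ and a discount factor $\alpha\in(0,1)$. Let $n$ be the number of state-action pairs. The normalized occupation measures of all policies form the polytope [1]

$$
\mathcal Q_\alpha(\gamma)=\Big\{\rho\in\mathbb R^n_+ \;\Big|\; \sum_{a}\rho(s',a)-\alpha\sum_{s,a}\rho(s,a)p(s,a,s')=(1-\alpha)\gamma(s'),\ \forall s'\in S\Big\}.
$$

Its elements are probability vectors, and each is generated by a stationary policy. Under a reward vector $R$, the policy with occupation measure $\rho$ earns $\rho^{\mathrm T}R$.

For random $R$, Delage and Mannor [4] proposed maximizing a quantile of $\rho^{\mathrm T}R$. Nguyen, Lisser and Singh [18] required the quantile guarantee for every distribution in an uncertainty set. Their model is the distributionally robust chance-constrained MDP (DRCCMDP). With known mean, known covariance and full support, it is a second-order cone program (SOCP). For nonnegative rewards they proposed a copositive program. This raises two questions. How hard does the sign of the rewards make the problem? When can it still be solved efficiently?

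The same questions arise for any linear chance constraint with moment and support information. El Ghaoui, Oks and Oustry [7] solved the full support case and gave conservative bounds under support constraints. Convex reformulations are available when the covariance is only bounded from above, as in [5]; see [10, 24]. For exactly known moments on the orthant, Bertsimas and Popescu [2] proved that tight probability bounds are NP-hard to compute. The underlying test for complete positivity is already NP-hard [6].

NP-hardness does not prevent a useful reformulation. Worst-case *expectations* over nonnegative distributions often have exact completely positive formulations [16, 23], which lead to semidefinite approximations. We show that the chance constraint is harder than this. To our knowledge, no hardness beyond the first level of the polynomial hierarchy was known for it.

Our results are the following.

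1. If every mean reward is at least $\sqrt{1+2\ln(2n)}$ standard deviations above zero, the DRCCMDP is exactly an SOCP (Theorem 1).
2. Slightly below this level, it is $\Sigma_2^p$-hard to tell whether that SOCP is nearly exact or misses the optimum by an arbitrarily large multiple of its own risk premium (Theorem 2). Under randomized reductions, the two regimes are $o(1)$ standard deviations apart.
3. The decision problem, with a tolerance, is $\Sigma_2^p$-complete (Theorem 3). This excludes well-posed copositive, mixed-integer conic and biconvex reformulations unless the hierarchy collapses. We also give a two-action counterexample to the copositive reformulation in [18, Theorem 2(1)].

Several tools come from earlier work. Lemma 1 is the dual form of a bound of Nemirovski, Roos and Terlaky [17], and a factor of order $\sqrt{\ln n}$ is known to be necessary in it [13, 17]. Forcing variables to be binary through second moments is familiar from Burer [3]. We also use random coverings of the sphere [20] and list decoding [9]. Umans [22] earlier used pseudorandom objects to create gaps at the second level of the hierarchy.

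Section 2 states the model. Section 3 gives the SOCP reformulation, and Section 4 gives the complexity results. Section 5 treats machine replacement, and Section 6 concludes.

## 2 Distributionally robust chance constrained Markov decision process

Let $\mu>0$, $\Sigma\succ0$ and $\epsilon\in(0,\frac12)$. Let $\mathcal D_1$ be the set of distributions on $\mathbb R^n_+$ with mean $\mu$ and covariance $\Sigma$. Let $\mathcal D_2\supseteq\mathcal D_1$ be defined in the same way with covariance $\preceq\Sigma$. The DRCCMDP is

$$
y^*=\sup_{\rho\in\mathcal Q_\alpha(\gamma)}v(\rho),\qquad 
v(\rho)=\sup\big\{y\mid \mathbb P_F(\rho^{\mathrm T}R<y)\le\epsilon,\ \forall F\in\mathcal D_1\big\}. \tag{1}
$$

With one state, $\mathcal Q_\alpha(\gamma)$ is the simplex. Problem (1) is then worst-case value-at-risk optimization of a long-only portfolio with nonnegative gross returns.

Put

$$
\kappa=\sqrt{\frac{1-\epsilon}{\epsilon}},\qquad \sigma_i=\sqrt{\Sigma_{ii}},\qquad r=\min_i\frac{\mu_i}{\sigma_i}.
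$$

We compare $v$ with

$$
v_{\mathrm S}(\rho)=\min_{d\in U}\rho^{\mathrm T}(\mu-\kappa d),\qquad
U=\{d\mid d^{\mathrm T}\Sigma^{-1}d\le1,\ \mu-\kappa d\ge0,\ \mu+d/\kappa\ge0\}. \tag{2}
$$

The point $d=0$ is strictly feasible. Dualizing the linear constraints therefore shows that $y_{\mathrm S}=\max_\rho v_{\mathrm S}(\rho)$ is the value of the SOCP

$$
\begin{aligned}
\max\quad & y\\
\text{s.t.}\quad &\text{(i)}\quad \mu^{\mathrm T}(\rho-u-w)-\big\|\Sigma^{1/2}\big(\kappa\rho-\kappa u+w/\kappa\big)\big\|_2\ge y,\\
&\text{(ii)}\quad u,w\in\mathbb R^n_+,\quad \rho\in\mathcal Q_\alpha(\gamma).
\end{aligned}\tag{3}
$$

Let $y_{\mathrm N}=\max_\rho\mu^{\mathrm T}\rho$ be the risk-neutral value. We call $\Pi=y_{\mathrm N}-y_{\mathrm S}>0$ the *risk premium* of (3).

**Definition 1.** Let $\mathrm{Mom}(F)$ list the entries of $\mathbb E_F R$ and $\mathbb E_F RR^{\mathrm T}$, with each symmetric pair listed once. An instance has *margin* $\tau$ if every vector within sup-distance $\tau$ of the prescribed moments equals $\mathrm{Mom}(F)$ for some distribution $F$ on $\mathbb R^n_+$.

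Our hard instances have an inverse polynomial margin. Their difficulty therefore does not come from deciding whether $\mathcal D_1$ is empty.

## 3 DRCCMDP above the threshold

**Theorem 1.** *We always have $v\ge v_{\mathrm S}$. If $r^2\ge1+2\ln(2n)$, then $\mathcal D_1\ne\emptyset$ and $v=v_{\mathrm S}$ on $\mathcal Q_\alpha(\gamma)$ for every $\epsilon\in(0,\frac12)$. In that case the DRCCMDP (1) is equivalent to the SOCP (3).*

The inequality $v\ge v_{\mathrm S}$ follows from a classical conditioning argument [7, 14]. Equality rests on the next lemma, which Appendix A proves by the argument of [17].

**Lemma 1.** *Every $n\times n$ matrix $\Gamma\succeq0$ is the covariance of a centered random vector $Z$ with $Z_i^2\le2\ln(2n)\,\Gamma_{ii}$ almost surely for all $i$.*

**Proof of Theorem 1.** Suppose that $F\in\mathcal D_2$ gives the event $E=\{\rho^{\mathrm T}R<y\}$ probability greater than $\epsilon$. The variable $\chi=\epsilon\mathbf 1_E/\mathbb P_F(E)$ lies in $[0,1]$ and has mean $\epsilon$. Define $d$ by $\mathbb E[\chi R]=\epsilon(\mu-\kappa d)$. Then $\mathbb E[(1-\chi)R]=(1-\epsilon)(\mu+d/\kappa)$, so $d$ satisfies both linear constraints in (2). For every vector $a$,

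$$
\epsilon\kappa\,a^{\mathrm T}d=-\mathrm{Cov}(\chi,a^{\mathrm T}R)\le\sqrt{\epsilon(1-\epsilon)}\sqrt{a^{\mathrm T}\Sigma a}.
$$

Taking $a=\Sigma^{-1}d$ gives $d\in U$. Since $\rho^{\mathrm T}(\mu-\kappa d)<y$, we get $v_{\mathrm S}(\rho)<y$. This proves $v\ge v_{\mathrm S}$.

Now assume $r^2\ge1+2\ln(2n)$, and let $d$ attain the minimum in (2). Then $\Sigma-dd^{\mathrm T}\succeq0$. Lemma 1 gives a centered $Z$ with this covariance and with $Z_i^2\le(r^2-1)(\sigma_i^2-d_i^2)$. Independently of $Z$, let $\Theta=-\kappa$ with probability $\epsilon$ and $\Theta=1/\kappa$ otherwise. Thus $\Theta$ has mean zero and variance one. Set

$$
R=\mu+\Theta d+f(\Theta)Z,
$$

where $f$ will be chosen with $\mathbb Ef(\Theta)^2=1$. This vector has mean $\mu$ and covariance $\Sigma$. Whenever

$$
\Theta^2+(r^2-1)f(\Theta)^2\le r^2, \tag{4}
$$

the Cauchy–Schwarz inequality gives $|R_i-\mu_i|\le r\sigma_i\le\mu_i$, and hence $R\ge0$.

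**Case 1:** $\kappa\le r$. Take $f(\Theta)^2=(r^2-\Theta^2)/(r^2-1)$, so that (4) always holds. Every point of the ellipsoid in (2) satisfies $|d_i|\le\sigma_i$, so the linear constraints are redundant. Hence $d=\Sigma\rho/\sqrt{\rho^{\mathrm T}\Sigma\rho}$, and $\rho^{\mathrm T}Z=0$ almost surely.

**Case 2:** $\kappa>r$. Take $f(-\kappa)=0$ and $f(1/\kappa)^2=1/(1-\epsilon)=1+\kappa^{-2}$. When $\Theta=-\kappa$, we have $R=\mu-\kappa d\ge0$. When $\Theta=1/\kappa$, the left side of (4) equals $r^2-1+r^2/\kappa^2\le r^2$.

In both cases the law of $R$ lies in $\mathcal D_1$, and $\rho^{\mathrm T}R=v_{\mathrm S}(\rho)$ with probability at least $\epsilon$.

Apply this construction at a level $\epsilon'\in(\epsilon,\frac12)$, with corresponding $\kappa'<\kappa$, $U'$ and $v'_{\mathrm S}$. It shows that $v(\rho)\le v'_{\mathrm S}(\rho)$. Since $(\kappa'/\kappa)U\subseteq U'$, letting $\epsilon'\downarrow\epsilon$ yields $v(\rho)\le v_{\mathrm S}(\rho)$. ∎

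**Remark 1.** The law of $\mu+\Theta d$ always lies in $\mathcal D_2$. Thus (3) is exact for $\mathcal D_2$ without any condition on $r$. Theorem 1 says that above the threshold nothing is lost by relaxing the covariance equality to an inequality.

## 4 DRCCMDP below the threshold

Deciding a sentence $\exists x\,\forall x'\,\Psi(x,x')$, where $\Psi$ is a Boolean formula, is $\Sigma_2^p$-complete [21]. All numerical input in this section is rational.

### 4.1 Hardness of approximation

**Theorem 2.** *Fix rationals $\epsilon\in(0,\frac12)$, $\delta\in(0,\epsilon)$ and $\eta\in(0,1)$. There are a constant $\epsilon_0>0$ and a polynomial-time algorithm that maps each such sentence to a one-state DRCCMDP and a rational $\bar\Pi\ge\max(\Pi,1/n)$. The instance has $\Sigma\succ0$, a specified margin of size $1/\mathrm{poly}(n)$, and*

$$
r^2\ge(2-\eta)\ln n. \tag{5}
$$

*It has the following properties.*

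1. *If the sentence is true, some $\rho$ satisfies $\mathbb P_F(\rho^{\mathrm T}R<y_{\mathrm N}+\bar\Pi/\delta)\le\delta$ for all $F\in\mathcal D_1$. Hence $y^*\ge y_{\mathrm N}+\bar\Pi/\delta$.*
2. *If the sentence is false, every $\rho$ admits an $F\in\mathcal D_1$ with $\mathbb P_F(\rho^{\mathrm T}R\le y_{\mathrm S}+\delta\Pi)\ge\epsilon+\epsilon_0$. Hence $y^*\le y_{\mathrm S}+\delta\Pi$.*

*A randomized polynomial-time algorithm achieves the same conclusions, with probability at least $0.9$, with (5) replaced by*

$$
r^2\ge2\ln n-20\ln\ln n. \tag{6}
$$

The proof uses three lemmas. The first constructs a polytope $\{z\mid b^{\mathrm T}z\le1,\ \forall b\in B\}$ inside the unit ball that touches the sphere only at the points $\pm e_j$. Its facets are few, and they are far from the origin compared with the scale $k^{-1/2}$ of a distribution with covariance $I/k$.

**Lemma 2.** *Let $L\ge100$ and $\ell\ge1$ be integers, and put $k=\ell^2$ and $r_0=\ell/L$. Suppose $r_0^2\ge50\ln(8k)$. There is a set $B\subset\mathbb Q^k$ of at most $k^3e^{(1+20/L)r_0^2/2}$ vectors, each with $\|b\|_\infty\le1$ and $\|b\|_2\le L$, such that*

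$$
\max_{b\in B}b^{\mathrm T}z\ \ge\ \|z\|_2+\frac{\|z\|_2-\|z\|_\infty}{L},\qquad\forall z\in\mathbb R^k. \tag{7}
$$

*Such a set can be computed deterministically in time $L^{O(k)}$. It can also be computed, with success probability at least $0.9$, in time polynomial in the stated bound on $|B|$.*

See Appendix B for the construction.

The second lemma shows that two moments and nonnegativity can imitate any support whose membership problem is in NP, even just below the threshold. For integers $m\ge1$ and $h\ge16m^2$, put

$$
\mathbb G=h^{-1}\mathbb Z\cap[-2h,2h],\qquad \beta=4m^2/h.
$$

Call a distribution on a set $V\subseteq\mathbb G^m$ *admissible* if it is centered and its covariance is $\preceq(1-\beta)I$.

**Lemma 3.** *Fix $\eta\in(0,1)$. Suppose we are given $m$ and $h$ in unary and a nondeterministic circuit accepting a set $V\subseteq\mathbb G^m$ that carries an admissible distribution. In polynomial time one can compute $n\ge m$, $\mu$ and $\Sigma\succ0$ satisfying (5), with a specified margin of size $1/\mathrm{poly}(n)$ and with $\mu_1=\dots=\mu_m=\max_i\mu_i$. The vector $X=(R_j-\mu_j)_{j\le m}$ has covariance $(1+\lambda^2)I$ for some $\lambda\in(0,\beta]$, and the following hold.*

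*(a) Every $F\in\mathcal D_1$ satisfies $\mathbb P_F(\mathrm{dist}(X,V)>\beta)\le\beta$, where the distance is Euclidean.*

*(b) For every admissible $F_0$, there are jointly distributed $X_0\sim F_0$ and $R$, with the law of $R$ in $\mathcal D_1$, such that $\mathbb P(\|X-X_0\|_2>\beta)\le\beta$. Moreover, $R_i\le R_1$ almost surely for all $i>m$.*

*A randomized algorithm achieves the same with (6), with probability at least $0.9$.*

Appendix C contains the proof.

For the third lemma, let $n_1\ge2$ and let $q$ be a power of $4$. Index the coordinates of $\mathbb R^{q^2}$ by $\mathbb F_q\times\mathbb F_q$. For $x\in\{0,1\}^{n_1}$, let $c_x$ be $q^{-1/2}$ times the indicator of the graph of $t\mapsto\sum_jx_jt^{j-1}$. This is a unit vector.

**Lemma 4.** *Let $T\ge\zeta>0$ be fixed rationals, and let $q\ge64n_1(T/\zeta)^6$. Given a rational $\xi$ with $\|\xi\|_2\le T$, all $x$ with $|c_x^{\mathrm T}\xi|>\zeta$ can be listed in polynomial time.*

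**Proof.** We use the theorem of Guruswami and Sudan [9]: given $N$ distinct points of $\mathbb F_q^2$, all polynomials of degree less than $n_1$ whose graphs contain more than $\sqrt{n_1N}$ of these points can be listed deterministically in time polynomial in $N$ and $q$.

Let $E$ be the set of coordinates at which $\xi$ has absolute value at least $\zeta/(2\sqrt q)$. Then $|E|\le4qT^2/\zeta^2$. If the graph associated with $x$ contains $t$ points of $E$, then $|c_x^{\mathrm T}\xi|\le\zeta/2+T\sqrt{t/q}$. Thus $|c_x^{\mathrm T}\xi|>\zeta$ implies

$$
t>\frac{\zeta^2q}{4T^2}\ge\sqrt{n_1|E|}.
$$

Apply the theorem to $E$ and test each candidate. ∎

**Proof of Theorem 2.** Let $x$ have $n_1\ge2$ bits. Call $x$ *refutable* if $\Psi(x,x')$ is false for some $x'$.

*Parameters.* Put $T=\lceil\kappa\rceil$ and $J=\lceil5/\delta\rceil$. Choose integers $j_1>j_2\ge1$ such that $\kappa'=\sqrt{j_1/j_2}$ lies in $[(1-\delta/8)\kappa,\kappa)$. Define $\epsilon_0>0$ by

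$$
\frac{j_2}{j_1+j_2}=\epsilon+2\epsilon_0.
$$

Let $\theta$ be the reciprocal of a positive integer, with $\theta^2J\le\delta^2\epsilon_0/128$. All these numbers are constants.

Take the least power $q$ of $4$ with $q\ge64n_1(4T/\theta)^6$ and $\theta\sqrt q\ge4T/\delta$, and set $m=q^2$. Take $h=O(m^2)$ divisible by $1/\theta$ and large enough that

$$
\beta\le\min\Big\{\frac{\theta^2}8,\ \frac{\epsilon_0}2,\ \frac1J,\ \frac{\delta}{16j_1}\Big\}.
$$

*The instance.* Define

$$
\mathcal Y=\{\xi\in h^{-1}\mathbb Z^m\mid \|\xi\|_2\le T,\ \text{every }x\text{ with }|c_x^{\mathrm T}\xi|>\theta/4\text{ is refutable}\}.
$$

Let $\mathcal W$ consist of the vectors that vanish outside one row $\{t\}\times\mathbb F_q$ and have all entries of that row in $\{\theta\sqrt q,\,-\theta J\sqrt q\}$. A graph meets each row once, so

$$
c_x^{\mathrm T}w\in\{\theta,-\theta J\},\qquad\forall x,\ \forall w\in\mathcal W. \tag{8}
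$$

Put $V=\mathcal Y+\mathcal W\subseteq\mathbb G^m$. A certificate for membership in $V$ consists of a decomposition $\xi+w$ and a refutation of each $x$ listed by Lemma 4 with $\zeta=\theta/4$. We can therefore build a nondeterministic circuit for $V$ in polynomial time.

Define a random $W\in\mathcal W$ by choosing the row uniformly and making each of its entries negative independently with probability $1/(J+1)$. Then $W$ is centered with covariance $\theta^2J\,I$. Since $0\in\mathcal Y$, its law is admissible.

Apply Lemma 3, and take the $n$ coordinates as the actions of a one-state MDP. Then $y_{\mathrm N}=\mu_1$. Evaluating (2) at the uniform distribution on the first $m$ actions gives

$$
\Pi\le\frac{\kappa\sqrt{1+\lambda^2}}q\le\frac{(1+\delta/2)\kappa}q. \tag{9}
$$

Hence $\bar\Pi=2T/q$ satisfies $\bar\Pi\ge\max(\Pi,1/n)$.

**Case 1:** the sentence is true. Fix an $x$ that is not refutable. Then $|c_x^{\mathrm T}\xi|\le\theta/4$ for all $\xi\in\mathcal Y$. Let $F\in\mathcal D_1$. On the event $\mathrm{dist}(X,V)\le\beta$, relation (8) and $\beta\le\theta/4$ give

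$$
c_x^{\mathrm T}X\in[\theta/2,\,3\theta/2]\qquad\text{or}\qquad c_x^{\mathrm T}X\le-\theta J/2.
$$

Let $\pi$ be the probability that this event occurs with the second alternative. The complement of the event has probability at most $\beta$ by Lemma 3(a), and $\mathbb E(c_x^{\mathrm T}X)^2\le2$. By Cauchy–Schwarz,

$$
0=\mathbb E\,c_x^{\mathrm T}X\le\frac{3\theta}2-\frac{\pi\theta J}2+\sqrt{2\beta}\le2\theta-\frac{\pi\theta J}2.
$$

So $\pi\le4/J$, and $\mathbb P_F(c_x^{\mathrm T}X<\theta/2)\le4/J+\beta\le\delta$.

The vector $\rho=c_x/\sqrt q$, extended by zeros, is a probability vector, and $\rho^{\mathrm T}R=y_{\mathrm N}+c_x^{\mathrm T}X/\sqrt q$. Since $\theta/(2\sqrt q)\ge\bar\Pi/\delta$, the first assertion follows.

**Case 2:** the sentence is false. Every $x$ is now refutable, so $\mathcal Y$ contains every grid point of norm at most $T$. First let $\rho$ be supported on the first $m$ actions, and put $u=\rho/\|\rho\|_2\in\mathbb R^m$.

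Obtain $\bar u\in h^{-1}\mathbb Z^m$ by rounding each coordinate of $(1-\delta/8)u/\sqrt{j_1j_2}$ toward zero. Independently of $W$, let $\Theta=-j_1$ with probability $\epsilon+2\epsilon_0$ and $\Theta=j_2$ otherwise. Then $\Theta$ is centered with variance $j_1j_2$, and $\|\Theta\bar u\|_2\le\kappa'\le T$. Thus $X_0=\Theta\bar u+W$ lies in $V$. Its law is admissible, because

$$
\mathrm{Cov}(X_0)\preceq\big((1-\delta/8)^2+\theta^2J\big)I\preceq(1-\delta/16)I.
$$

Take $R$ from Lemma 3(b). Chebyshev's inequality gives $\mathbb P(u^{\mathrm T}W>\delta/8)\le\epsilon_0/2$. Hence, with probability at least $\epsilon+\epsilon_0$, we have simultaneously $\Theta=-j_1$, $u^{\mathrm T}W\le\delta/8$ and $\|X-X_0\|_2\le\beta$. On this event,

$$
u^{\mathrm T}X\le-(1-\delta/8)\kappa'+\frac{j_1\sqrt m}{h}+\frac\delta8+\beta\le-(1-\delta/2)\kappa .
$$

Using $\|\rho\|_2\ge1/q$ and (9), we obtain

$$
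\rho^{\mathrm T}R\le y_{\mathrm N}-\frac{(1-\delta/2)\kappa}q\le y_{\mathrm N}-(1-\delta)\Pi=y_{\mathrm S}+\delta\Pi.
$$

For a general $\rho$, move the mass of all actions $i>m$ to action $1$, and call the result $\rho'$. Under the distribution just constructed for $\rho'$, Lemma 3(b) gives $\rho^{\mathrm T}R\le\rho'^{\mathrm T}R$ almost surely. This proves the second assertion.

The randomized statement follows by using the randomized form of Lemma 3. ∎

### 4.2 Completeness and limits on reformulations

**Theorem 3.** *Given a DRCCMDP, a target $y$ and a tolerance $\tau\in(0,1)$, all in binary, and promised that the instance has margin $\tau$, it is $\Sigma_2^p$-complete to distinguish the following alternatives.*

*(Y) Some $\rho\in\mathcal Q_\alpha(\gamma)$ satisfies $\mathbb P_F(\rho^{\mathrm T}R<y)\le\epsilon$ for all $F\in\mathcal D_1$.*

*(N) Every $\rho\in\mathcal Q_\alpha(\gamma)$ admits an $F\in\mathcal D_1$ with $\mathbb P_F(\rho^{\mathrm T}R<y-\tau)\ge\epsilon+\tau$.*

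**Proof.** Hardness follows from Theorem 2, with $y=y_{\mathrm N}+\bar\Pi$ and with $\tau$ smaller than the margin, $\epsilon_0$ and $1/n$.

For membership, let $\mathbf m$ be the prescribed moment vector, and put $K=1+\mathrm{tr}\,\Sigma+\|\mu\|_2^2$. Consider the following $\Sigma_2^p$ statement, in which both quantified objects have polynomial encoding length.

> There is a rational $\tilde\rho\in\mathcal Q_\alpha(\gamma)$ such that every finitely supported rational distribution $\tilde F$ on $\mathbb R^n_+$ with $\|\mathrm{Mom}(\tilde F)-\mathbf m\|_\infty\le\tau^2/8$ satisfies $\mathbb P_{\tilde F}(\tilde\rho^{\mathrm T}R<y-\tau/2)\le\epsilon+\tau/2$.

Suppose (Y) holds for $\rho$. Write $\rho$ as a convex combination of at most $n+1$ vertices and round the weights. This gives $\tilde\rho$ of polynomial length with $\|\tilde\rho-\rho\|_2\le\tau^2/(8K)$. Given $\tilde F$, the margin provides a distribution $F'$ with moments $\mathbf m+(8/\tau)(\mathbf m-\mathrm{Mom}(\tilde F))$. Then

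$$
F=\frac{\tilde F+(\tau/8)F'}{1+\tau/8}\in\mathcal D_1.
$$

Since $\mathbb E_F\|R\|_2\le K$, Markov's inequality gives $\mathbb P_F(\tilde\rho^{\mathrm T}R<y-\tau/2)\le\epsilon+\tau/4$. The probability under $\tilde F$ exceeds that under $F$ by at most $\tau/8$. So the statement is true.

Suppose (N) holds. Fix $\tilde\rho$ and take a corresponding $F$. Richter's theorem [19] states that the integrals of $N$ integrable functions can be reproduced by a positive measure with at most $N$ atoms. We may thus assume that $F$ has $N\le(n+2)^2$ atoms $\xi_j$, with weights $p_j$, while keeping its moments and its violation probability. Note that $p_j\|\xi_j\|_2^2\le K$.

For a small $t>0$, replace each atom with $p_j<t$ by the atom $\xi_j\sqrt{p_j/t}$ with weight $t$, and then renormalize. Before renormalization, second moments are unchanged, first moments change by at most $N\sqrt{tK}$, and the mass changes by at most $Nt$. Altogether, the moments change by $O(NK\sqrt t)$ and the violation probability by $O(Nt)$. Take $1/t$ to be a sufficiently large polynomial in $N$, $K$ and $1/\tau$.

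All atoms now have norm at most $\sqrt{K/t}$. Round the atoms and weights to polynomially many bits, keeping them nonnegative and keeping total mass one. Since $\|\tilde\rho\|_1=1$, atoms with $\tilde\rho^{\mathrm T}\xi<y-\tau$ stay below $y-\tau/2$. The resulting $\tilde F$ has moment error at most $\tau^2/8$ and violation probability above $\epsilon+\tau/2$. So the statement is false. ∎

**Corollary 1.** *Fix $\epsilon$, $\eta$ and $C\ge0$, and assume that the polynomial hierarchy does not collapse to $\mathrm P^{\mathrm{NP}}$. Even for one-state instances with positive margin that satisfy (5), no polynomial-time algorithm constructs a program of either of the following kinds whose value is within $C\Pi$ of $y^*$.*

1. *A copositive program whose feasible set contains a ball and lies in a ball about the origin, with both radii of polynomial bit length.*
2. *A program with a linear objective and constraints checkable in polynomial time, such as a mixed-integer SOCP or a biconvex quadratic program, that has a $1/n$-optimal feasible point of polynomial bit length.*

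**Proof.** Both kinds of program can be solved to accuracy $1/n$ in polynomial time with an NP oracle. For the second kind, use binary search. For the first, a rational matrix that is not copositive has a violating vector of polynomial length [15]. The oracle finds such a vector, so the ellipsoid method applies [8]. We would thus obtain $y^*$ within $(C+1)\bar\Pi$. By Theorem 2 with $\delta<1/(2C+2)$, this would put $\Sigma_2^p$ inside $\mathrm P^{\mathrm{NP}}$. ∎

**Remark 2.** The reformulation for $\mathcal D_1$ in [18, Theorem 2(1)] fails without any complexity assumption. Its proof replaces the chance constraint by the existence of $\lambda\ge0$ and a quadratic $f$ such that $\mathbb Ef(R)\le\epsilon$ and

$$
f(\xi)\ge\max\{0,\ 1+\lambda(y-\rho^{\mathrm T}\xi)\},\qquad\forall\xi\in\mathbb R^n_+.
$$

Taking expectations forces $y<\rho^{\mathrm T}\mu\le y_{\mathrm N}$.

Now take one state, two actions and $\epsilon=0.1$. Prescribe the moments of the distribution with masses $0.96$, $0.04-10^{-6}$ and $10^{-6}$ at $(1,0)$, $(0,1)$ and $(0,0)$. Then $\Sigma\succ0$ and $y_{\mathrm N}=0.96$. Every $F\in\mathcal D_1$ has $R_1R_2=0$ almost surely and $\mathbb E(R_1+R_2-1)^2=10^{-6}$. Therefore

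$$
\mathbb P_F(R_1<0.99)\le\mathbb P_F(|R_1+R_2-1|>0.01)+\mathbb P_F(R_2\ge0.99)<0.06,
$$

and $y^*\ge0.99>y_{\mathrm N}$. The minimax interchange in [18] needs $f$ to be convex, which a covariance equality does not ensure.

## 5 Machine replacement problem

The machine replacement instance in [18] has ten states, two actions per state and $\epsilon=0.1$. Thus $n=20$ and $\kappa=3$. Its covariance matrix is $AA^{\mathrm T}/20+D$, where $A$ is a random matrix with entries in $[0,1]$ and $D$ is diagonal. Hence $\sigma_i^2\le1+D_{ii}$. With the repair actions listed first, the data give the following bounds.

| State-action pair | Mean | Variance | $\mu_i^2/\sigma_i^2$ |
|---|---|---|---|
| State 10, repair | $9.1$ | $\le5$ | $\ge16.5$ |
| State 10, do not repair | $14.1$ | $\le10$ | $\ge19.8$ |
| All others | $\ge9.2$ | $\le2$ | $\ge42.3$ |

For every realization of $A$, the number $r^2$ exceeds both $1+2\ln40<8.4$ and $\kappa^2=9$. By Theorem 1 and Case 1 of its proof,

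$$
v(\rho)=\mu^{\mathrm T}\rho-3\|\Sigma^{1/2}\rho\|_2,
$$

which is also the objective under full support. This function is strictly concave on probability vectors. The initial distribution is uniform, so each occupation measure determines a unique stationary policy. The two models therefore have the same unique optimal stationary policy.

The repair probabilities at state 9 reported in [18] are $0.64$ for full support and $0.62$ for nonnegative support. This difference cannot be an effect of the support.

## 6 Conclusions

With known mean and covariance and nonnegative rewards, the DRCCMDP has a sharp computational threshold at $\sqrt{2\ln n}$ standard deviations. Above it, the covariance equality can be relaxed without loss, and an SOCP gives an optimal policy. Just below it, the problem is $\Sigma_2^p$-complete, and it is $\Sigma_2^p$-hard to approximate within any constant multiple of the SOCP's risk premium. One state suffices for these lower bounds, so they also hold for worst-case value-at-risk portfolio selection and for optimization under a single linear chance constraint.

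## Appendix A. Proof of Lemma 1

Let $P=\{z\mid z_i^2\le2\ln(2n)\Gamma_{ii},\ \forall i\}$. It suffices to show that $\Gamma$ lies in the compact set $\mathrm{conv}\{zz^{\mathrm T}\mid z\in P\}$, because an independent random sign then centers the distribution. If it does not, some symmetric $H$ satisfies $z^{\mathrm T}Hz<\mathrm{tr}(H\Gamma)$ for all $z\in P$.

Write $\Gamma=GG^{\mathrm T}$ with $G^{\mathrm T}HG$ diagonal. Let $z=Gs$, with $s$ uniform on $\{\pm1\}^n$. Then $z^{\mathrm T}Hz=\mathrm{tr}(H\Gamma)$ for every $s$. By Hoeffding's inequality [11], each constraint of $P$ is violated with probability strictly less than $2e^{-\ln(2n)}=1/n$. So some realization of $z$ lies in $P$, a contradiction. ∎

## Appendix B. Proof of Lemma 2

The hypothesis gives $r_0\ge10$, $k\ge10^6$ and $L\le\sqrt k/10$. Let $\Lambda=(L^2\ell)^{-1}\mathbb Z^k$. Rounding toward zero onto $\Lambda$ moves a vector by at most $L^{-2}$ in Euclidean norm and increases no coordinate in absolute value. Put

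$$
\mathcal N=\{w\in\Lambda\mid 1-L^{-2}\le\|w\|_2\le1\},\qquad
\mathcal C=\{b\in\Lambda\mid\|b\|_\infty\le1,\ \|b\|_2\le L-1\}.
$$

Comparing volumes gives $|\mathcal N|\le(5L^2)^k$ and $|\mathcal C|\le(5L^3)^k$. Let $\phi(w)=1+2/L$ if $\|w\|_\infty\le3/4$, and $\phi(w)=2/3$ otherwise. Say that $b$ *serves* $w$ if $b\in\mathcal C$ and $b^{\mathrm T}w\ge\phi(w)$.

*Serving one point.* Let $\xi$ be a centered Gaussian vector with covariance $\varrho^{-2}I$, where $\varrho=\ell/(L-4)\ge r_0$. Let $b$ be its rounding. Fix $w\in\mathcal N$ and write $\xi=t\,w/\|w\|_2+\xi'$ with $\xi'\perp w$. The variables $t$ and $\xi'$ are independent. Consider the event

$$
\phi(w)+1/L\le t\le\phi(w)+2/L,\qquad\|\xi'\|_\infty\le1/5,\qquad\|\xi'\|_2\le L-3.
$$

On this event, $t\|w\|_\infty/\|w\|_2\le4/5$ for either value of $\phi(w)$, and $t\le2$. Hence $b\in\mathcal C$. Also

$$
b^{\mathrm T}w\ge(\phi(w)+1/L)(1-L^{-2})-L^{-2}\ge\phi(w),
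$$

so $b$ serves $w$.

The second condition of the event fails with probability at most $2ke^{-\varrho^2/50}\le1/4$. Since $\mathbb E\|\xi'\|_2\le L-4$, Gaussian concentration shows that the third fails with probability at most $e^{-\varrho^2/2}\le1/4$. The first holds with probability at least

$$
\frac{\varrho}{L\sqrt{2\pi}}\,e^{-\varrho^2(1+4/L)^2/2}\ \ge\ \frac2L\,e^{-(1+20/L)r_0^2/2}.
$$

Thus $b$ serves $w$ with probability at least $\pi=L^{-1}e^{-(1+20/L)r_0^2/2}$.

*Serving all points.* Let $N=\lceil(k\ln(5L^2)+3)/\pi\rceil$. Draw $N$ independent copies of $b$, and let $B_0$ consist of those in $\mathcal C$. With probability at least $1-e^{-3}$, every point of $\mathcal N$ is served by some member of $B_0$. Using fair coins, these rounded Gaussians can be sampled in polynomial time with total variation error at most $0.01$.

For the deterministic algorithm, averaging shows that every subset of $\mathcal N$ has at least a fraction $\pi$ of its points served by a single $b\in\mathcal C$. Greedy selection [12] therefore finds a suitable $B_0$ with $|B_0|\le N$ in time $L^{O(k)}$.

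Let $z$ be a unit vector and let $w\in\mathcal N$ be its rounding. If $b$ serves $w$, then $b^{\mathrm T}z\ge\phi(w)-1/L$. Hence $\max_{b\in B_0}b^{\mathrm T}z\ge1/2$ for every unit $z$. If $\|z\|_\infty\le3/4$, the maximum is at least $1+1/L$, which gives (7) for such $z$.

*The remaining directions.* Let $B$ consist of $B_0$ and all vectors obtained from a member of $B_0$ by replacing one coordinate with $\pm1$. The norm bounds hold, and

$$
|B|\le(2k+1)N\le k^3e^{(1+20/L)r_0^2/2}.
$$

Let $z$ be a unit vector with $t=|z_j|=\|z\|_\infty>3/4$. Let $z'$ be $z$ with coordinate $j$ set to zero. Choose $b\in B_0$ with $b^{\mathrm T}z'\ge\|z'\|_2/2$, and replace $b_j$ by the sign of $z_j$. The inner product of the new vector with $z$ is at least

$$
t+\tfrac12\sqrt{1-t^2}\ \ge\ t+\tfrac{\sqrt7}2(1-t)\ \ge\ 1+\frac{1-t}L .
$$

By homogeneity, (7) holds for all $z$. ∎

## Appendix C. Proof of Lemma 3

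**Step 1: completing the covariance.** Let $\mathcal E=\{\xi\in\mathbb G^m\mid\|\xi\|_\infty\ge h\}$. We claim that every matrix $H$ with $\beta I\preceq H\preceq I$ is the second moment matrix of a symmetric measure on $\mathcal E$ of mass at most $m/h^2$.

Round the entries of $h(H-\beta I/2)^{1/2}$ toward zero to get an integer matrix $G$ with entries in $[-h,h]$. The entries of $H-\beta I/2-GG^{\mathrm T}/h^2$ are at most $2m/h=\beta/(2m)$ in absolute value. Hence $H-GG^{\mathrm T}/h^2$ is diagonally dominant with nonnegative diagonal. It is therefore a nonnegative combination of the matrices $e_ie_i^{\mathrm T}$ and $(e_i\pm e_j)(e_i\pm e_j)^{\mathrm T}$.

So $H$ is a nonnegative combination of matrices $\xi\xi^{\mathrm T}$ with $\xi\in\mathbb Z^m\setminus\{0\}$ and $\|\xi\|_\infty\le h$. Each such $\xi$ has an integer multiple in $\mathcal E$. Rescaling the weights and symmetrizing gives the measure, and taking traces bounds its mass.

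Now let $F_0$ be admissible with covariance $\Gamma$. Take such measures $\nu_1$ and $\nu_2$ for $I-\Gamma$ and $I$, with masses $m_1$ and $m_2$. Put

$$
F_1=(1-\pi)(F_0+\nu_1)+\pi\nu_2,\qquad\pi=\frac{m_1}{1+m_1-m_2}\le\frac{2m}{h^2}\le\beta.
$$

Then $F_1$ is a centered probability distribution on $V\cup\mathcal E$ with covariance $I$. It can be coupled to agree with $F_0$ with probability at least $1-\beta$.

**Step 2: encoding by uncorrelated signs.** Introduce sign variables $s_{jl}$ for $j\le m$ and $l\le4h^2$, and set

$$
X^\circ_j(s)=\frac1{2h}\sum_l s_{jl}.
$$

This linear map has orthonormal rows and sends the sign vectors onto $\mathbb G^m$.

The standard encoding of a circuit gives a 3-CNF formula, with auxiliary sign variables, that can be satisfied by a choice of those variables exactly when $X^\circ(s)\in V\cup\mathcal E$. Replace each auxiliary variable by a product of three new signs, and rewrite each clause in conjunctive form. We obtain a formula $\Phi$ of polynomial size in $D$ signs, with at most nine variables per clause. Every satisfying assignment $s\in\{\pm1\}^D$ has $X^\circ(s)\in V\cup\mathcal E$.

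We claim that $F_1$ is the law of $X^\circ(s)$ for a random satisfying assignment $s$ with mean zero and covariance $I$. Draw $\xi\sim F_1$. Independently for each $j$, draw the row $(s_{jl})_l$ uniformly among the sign vectors with sum $2h\xi_j$. Then $\mathbb E[s_{jl}\mid\xi]=\xi_j/(2h)$. So these signs are centered, and signs in different rows are uncorrelated. Within a row, exchangeability and $\mathbb E(\sum_ls_{jl})^2=4h^2$ force all correlations to vanish.

Next choose satisfying values of the auxiliary variables, and draw each triple independently and uniformly subject to its product. Conditionally on the earlier choices, the new signs are centered and pairwise independent. This proves the claim.

Let $\mathcal G$ be the following list of affine functions of $s\in\mathbb R^D$. It contains all functions $1\pm s_a$. For each clause with $w$ literals, it also contains the sum of those literals plus $w-2$, where a literal is $\pm s_a$ and "true" is $+1$. At a sign vector, a clause function lies in $[0,16]$ if the clause holds and equals $-2$ otherwise. Every $g\in\mathcal G$ satisfies $g(0)\ge-1$, $\|\nabla g\|_\infty\le1$ and $\|\nabla g\|_2\le3$.

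Put $n_0=m+|\mathcal G|$. By repeating clauses, we may assume that $n_0$ exceeds any given constant.

**Step 3: the rewards.** Take $L=\lceil100/\eta\rceil$ for the deterministic algorithm and $L=\lceil\ln n_0\rceil$ for the randomized one. Let $\ell=\lceil L\sqrt{2\ln n_0}\rceil$, and obtain $B$ from Lemma 2. In the two cases $k=O(\ln n_0)$ and $k=O(\ln^3n_0)$, respectively. So the hypothesis of Lemma 2 holds for large $n_0$, and the running time is polynomial.

Put $M=2h+2\ell$. Let $(s,z)\mapsto\bar\mu+A(s,z)$ be the affine map on $\mathbb R^D\times\mathbb R^k$ with coordinates

$$
\begin{aligned}
&\text{(i)}\quad M+X^\circ_j(s), && j\le m,\\
&\text{(ii)}\quad 1-b^{\mathrm T}z, && b\in B,\\
&\text{(iii)}\quad 1\pm z_j+g(s)/k, && j\le k,\ g\in\mathcal G.
\end{aligned}\tag{10}
$$

The coordinates (ii) will force $z$ to be close to some $\pm e_j$. At such a point, the coordinates (iii) impose all the inequalities $g(s)\ge0$, even though each of these coordinates has small variance.

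There are $n=m+|B|+2k|\mathcal G|$ coordinates. Those of type (iii) show that $A$ has full column rank. Define

$$
\lambda=\frac{\beta^2}{1000\,Dnk^2L},\qquad C=\mathrm{diag}(I_D,\ I_k/k),\qquad
\mu=\bar\mu+3n\lambda\mathbf 1,\qquad\Sigma=ACA^{\mathrm T}+\lambda^2I .
$$

The first $m$ means are equal and maximal, and $X$ has covariance $(1+\lambda^2)I$.

We next bound $r$. Coordinates of type (i) have mean at least $2\ell$ and variance at most $2$. Those of type (ii) have mean at least $1$ and variance at most $r_0^{-2}+\lambda^2$. Those of type (iii) have mean at least $1-1/k$ and variance at most $2/k$. Since $\lambda r_0^2\le1$, it follows that $r^2\ge r_0^2-1$.

Also $n_0\le e^{r_0^2/2}$, so $n_0\le n\le2k^3e^{(1+20/L)r_0^2/2}$. Thus

$$
2\ln n\le(1+20/L)r_0^2+6\ln k+2 .
$$

In the deterministic case, $20/L\le\eta/5$ and $\ln k=O(\ln\ln n)$, which gives (5) for large $n_0$. In the randomized case, $r_0^2/L=O(1)$ and $6\ln k\le18\ln\ln n+O(1)$, which gives (6).

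**Step 4: property (b) and the margin.** Given an admissible $F_0$, take $s$ from Steps 1 and 2. Let $z$ be independent of $s$ and uniform on $\{\pm e_1,\dots,\pm e_k\}$. Then $(s,z)$ is centered with covariance $C$. In (10), the coordinates of type (i) are at least $2\ell$, and all others lie in $[0,3]$.

Suppose $\|\mu'-\mu\|_\infty\le\lambda$, and let $\Sigma'$ be symmetric with entries within $\lambda^2/n$ of those of $\Sigma$. Then $H=\Sigma'-ACA^{\mathrm T}$ satisfies $0\preceq H\preceq2\lambda^2I$. Independently, let $Z=\pm\sqrt n\,H^{1/2}e_i$ with a uniform sign and a uniform index $i\le n$. This vector is centered, has covariance $H$, and satisfies $\|Z\|_2\le\lambda\sqrt{2n}$. Hence

$$
R=\mu'+A(s,z)+Z
$$

has mean $\mu'$ and covariance $\Sigma'$. Each coordinate of $R$ exceeds the corresponding coordinate in (10) by an amount in $[0,1]$. So $R\ge0$, and $R_i\le R_1$ for $i>m$.

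This gives the margin $\lambda^2/(n(2M+4))$, which is inverse polynomial in $n$. For $(\mu',\Sigma')=(\mu,\Sigma)$, we have $\|X-X^\circ(s)\|_2\le\|Z\|_2\le\beta$. The coupling from Step 1 then gives (b).

**Step 5: property (a).** Let $R$ have any law in $\mathcal D_1$. Define real random vectors

$$
(s,z)=(A^{\mathrm T}A)^{-1}A^{\mathrm T}(R-\mu),\qquad \xi=R-\mu-A(s,z).
$$

The covariance of $(s,z)$ is $C+\lambda^2(A^{\mathrm T}A)^{-1}$. Hence $\mathbb Es_a^2\ge1$ for every $a$, and $\mathbb E\|z\|_2^2\ge1$. The vector $\xi$ is the projection of $R-\mu$ onto the orthogonal complement of the range of $A$, so $\mathbb E\|\xi\|_2^2\le n\lambda^2$.

Put $\omega=3n\lambda+\|\xi\|_2$. Then $(\mathbb E\omega^2)^{1/2}\le\omega_0:=4n\lambda\le1$. Since $R\ge0$, every expression in (10) is at least $-\omega$.

The coordinates of type (ii), together with (7), give

$$
\|z\|_2+\frac{\|z\|_2-\|z\|_\infty}L\le1+\omega .
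$$

Thus $\Delta=(1+\omega)^2-\|z\|_2^2$ is nonnegative, and $\mathbb E\Delta\le3\omega_0$. Moreover,

$$
0\le1+\omega-\|z\|_\infty\le(L+1)(1+\omega-\|z\|_2)\le\frac{2L\Delta}{1+\omega}.
$$

Set $\nu=k(1+\omega-\|z\|_\infty)$. The last display and $\nu\le k(1+\omega)$ give $\nu\le2kL\Delta$ and $\nu^2\le2k^2L\Delta$. Both $\mathbb E\nu$ and $\mathbb E\nu^2$ are therefore at most $\omega_1:=6k^2L\omega_0$.

The coordinates of type (iii) give $g(s)\ge-\nu$ for all $g\in\mathcal G$. In particular $|s_a|\le1+\nu$. Let $\hat s\in\{\pm1\}^D$ be a sign vector nearest to $s$. Then

$$
|s_a-\hat s_a|\le(1+\nu-|s_a|)+\nu\le(1+\nu)^2-s_a^2+\nu,
$$

so $\mathbb E|s_a-\hat s_a|\le4\omega_1$. Consequently $\Xi=\nu+\|s-\hat s\|_1+\|\xi\|_2$ satisfies $\mathbb E\,\Xi\le6D\omega_1\le\beta^2/4$. By Markov's inequality, $\mathbb P(\Xi>\beta)\le\beta/4$.

Suppose $\Xi\le\beta$. Every clause function then satisfies $g(\hat s)\ge-\beta>-2$. So $\hat s$ satisfies $\Phi$, and $X^\circ(\hat s)\in V\cup\mathcal E$. We also have $\|X-X^\circ(\hat s)\|_2\le\beta$. If $X^\circ(\hat s)\in\mathcal E$, then $\|X\|_2\ge h/2$. Since $\mathbb E\|X\|_2^2\le2m$, this has probability at most $8m/h^2\le\beta/2$. Hence $\mathrm{dist}(X,V)\le\beta$ with probability at least $1-\beta$. ∎
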